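# A Short Proof of Global Tracking for the Post-contingency Optimal Power Flow Homotopy

Claude

*Autonomous unpublished manuscript*

A post-contingency optimal power flow (OPF) problem can be approached by removing the failed component in small increments and re-optimizing after each one. Park, Glista, Lavaei and Sojoudi showed that this scheme comes within $\epsilon$ of a global solution in $O(\log(1/\epsilon))$ steps of Wilson's method. They assume smooth data and a continuous path of global minimizers that starts at a known point and satisfies linear independence of the active constraints, strict complementarity and second-order sufficiency. Their proof takes its key estimate from the theory of parametric optimization. In this paper, we give a short self-contained proof under the same assumptions. It rests on two strict inequalities that are evident on the solution path and therefore hold in a tube around it. No implicit function theorem, sensitivity result or prior convergence theorem is used. As is customary, a Wilson step moves to the nearest Karush–Kuhn–Tucker (KKT) point of the quadratic subproblem. An example shows that the theorem would fail if global minimizers of nonconvex subproblems were used instead.

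*Key words:* Optimal power flow, homotopy, sequential quadratic programming, parametric optimization

## 1. Introduction

After the loss of a line or a generator, a power network needs a new operating point that violates its constraints as little as possible. Finding this point is a nonconvex problem, and there is one such problem for every outage under consideration. The paper [1] proposes to start from a global solution for the intact network and follow it while the outage is gradually introduced.

The main guarantee for this method is Theorem 2 of [1]. It states that, along a regular and continuous path of global minimizers, a grid independent of $\epsilon$ and $O(\log(1/\epsilon))$ steps of Wilson's method [2] suffice to follow the path with accuracy $\epsilon$. The difficulty is to show that the Wilson step exists and halves the error on a ball whose radius is the same along the entire path. In [1], this is taken from Theorem 3.2.1 of [3] and its proof. The companion result on exact tracking, Theorem 1 of [1], relies on the sensitivity theorem of [4].

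In this paper, we prove the main guarantee in full, including the imported estimate. The tools are linear algebra, compactness and the fundamental theorem of calculus. The radius is chosen once, for all parameter values together, and that choice gives the existence of the step, its local uniqueness and the contraction. We also recover exact tracking, for Wilson's method and for local searches with a stated stability property, and we show that each step near the path solves a convex quadratic program. The genericity results of [1] are a separate matter and are neither used nor reproved.

Section 2 compares the argument with earlier ones. Sections 3 and 4 describe the problem and the algorithm. Section 5 states the results, and Section 6 concludes. The proofs are collected in the Appendix, where Sections 7.1–7.3 contain the whole proof of the main theorem.

### 1.1. Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $I$ for the identity matrix, and $\mathcal B(w,r)$ for the closed ball with center $w$ and radius $r$. The operator $\nabla_x$ gives the column gradient of a scalar function and the Jacobian of a vector function, and $\nabla_x^2$ gives the Hessian. The maximum of two vectors is taken entrywise.

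## 2. Homotopy and Wilson's Method

Following a path of nonsingular zeros of a smooth system by Newton's method is classical [5]. With inequality constraints, the step is defined by a quadratic program that may have several KKT points or none. Earlier work deals with this in three main ways.

a) *Perturbation theory.* The paper [6] treats the subproblem as a perturbed nonlinear program and locates its KKT point through an implicit function theorem. Weaker hypotheses are obtained in [7]. The recent elementary treatment in [8, Theorem 3.1] applies a sensitivity theorem twice, once to the nonlinear program and once to the subproblem. These convergence results concern one fixed problem.

b) *Generalized equations.* Tracking estimates are derived in [9, 10] from the theory of strong regularity [11], and in [12] from strong subregularity. This route needs a regularity theorem for the KKT system, its stability under perturbation, and uniformity of the constants along the path. In return, it does not need strict complementarity.

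c) *Reduction to Newton's method.* For a fixed problem with strict complementarity, the textbook [13] writes complementarity with a minimum function, invokes the local convergence theorem for Newton's method, and then shrinks the neighborhood until the Newton and Wilson iterates agree. The resulting radius depends on the problem, so a homotopy requires a further argument to bound it from below.

Our proof is closest to c), from which we borrow the reformulation and the identification of the two steps. The nearest-point rule comes from [6], the multiplier formula is that of [14], and the integral identity for the Newton error is standard [5]. The simplification lies in how these are combined. We regard the current point, a trial point and the parameter as independent variables, and express everything needed as two open conditions on this triple. Uniformity then requires no separate argument. There is no fixed-parameter convergence theorem to prove first, no solution map of a perturbed problem to construct, and no bound on an inverse or Lipschitz constant to carry along.

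## 3. Formulation of the Homotopy Problem

For $t\in[0,1]$, consider

$$
[H_t]\qquad \min_{x\in\mathbb R^n}\ f(x,t)\quad\text{s.t.}\quad h(x,t)=0,\quad g(x,t)\le 0. \tag{1}
$$

In the homotopy-OPF of [1], $f$ penalizes power mismatches, $h$ contains the power balance equations, and $g$ contains the operating limits. The network is intact at $t=0$, and the outage is complete at $t=1$. This structure plays no role in the proof.

Let $w=(x,\mu,\zeta)$ and $L(w,t)=f+\mu^Th+\zeta^Tg$. The assumptions of [1] are the following.

**(A1)** There is a continuous path $x^*:[0,1]\to\mathbb R^n$ of global minimizers of $H_t$. The minimizer $x^*(0)$ is unique and available.

**(A2)** The functions $f,h,g$ and their first two derivatives in $x$ exist and are continuous on an open neighborhood $U$ of the graph of $x^*$ in $\mathbb R^n\times[0,1]$.

**(A3)** For every $t$, there are multipliers such that $w^*(t)=(x^*(t),\mu^*(t),\zeta^*(t))$ is a KKT point of $H_t$ at which:

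1. the gradients of the equality constraints and the active inequality constraints are linearly independent;
2. $\zeta_j^*(t)>0$ for every active inequality $j$;
3. $d^T\nabla_x^2L\,d>0$ for every $d\ne0$ orthogonal to the gradients in item 1.

Continuity in (A2) is understood jointly in $(x,t)$; see Section 5.3. This is automatic for homotopy-OPF, whose data are smooth in $x$ and in network parameters that vary continuously with $t$. The statement of (A2) in [1] omits $g$, which is affine and independent of $t$ there.

## 4. Methods

At a point $w=(x,\mu,\zeta)$, Wilson's subproblem in the variable $d=x'-x$ is

$$
[W(w,t)]\qquad \min_d\ \nabla_xf^Td+\tfrac12 d^T\nabla_x^2L\,d\quad\text{s.t.}\quad h+\nabla_xh\,d=0,\quad g+\nabla_xg\,d\le0, \tag{2}
$$

with all data evaluated at $(w,t)$. The *Wilson step* $\hat w(w,t)$ is the KKT point $v=(x',\mu',\zeta')$ of (2) nearest to $w$. Its existence and uniqueness near the path are part of what must be proved.

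The conditions $a\le0$, $b\ge0$, $ab=0$ are together equivalent to $\max\{a,-b\}=0$. Hence the KKT points of $H_t$ are the zeros of $F(\cdot,t)$, and those of $W(w,t)$ are the zeros of $R(w,\cdot,t)$, where

$$
F(w,t)=\begin{bmatrix}\nabla_xL\\ h\\ \max\{g,-\zeta\}\end{bmatrix},\qquad
R(w,v,t)=\begin{bmatrix}\nabla_xf+\nabla_x^2L\,d+\nabla_xh^T\mu'+\nabla_xg^T\zeta'\\ h+\nabla_xh\,d\\ \max\{g+\nabla_xg\,d,\,-\zeta'\}\end{bmatrix}. \tag{3}
$$

Note that $R$ is obtained from $F$ by linearizing everything at $w$ except the maximum itself. The $j$-th maximum in $R$ selects its first or second argument according to whether the $j$-th entry of

$$
s(w,v,t)=g+\nabla_xg\,d+\zeta'
$$

is positive or negative. The vector $s(w,w,t)=g+\zeta$ plays the same role for $F$. On the open set

$$
\Omega=\{(w,t):\ (x,t)\in U,\ \ g_j(x,t)+\zeta_j\neq0\ \text{ for all } j\},
$$

the selection in $F$ is locally constant. Thus $F$ has a Jacobian $K(w,t)$ with respect to $w$, and $K$ is continuous on $\Omega$. By item 2 of (A3), $\Omega$ contains every point $(w^*(t),t)$.

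## 5. Analysis of the Homotopy

The following is Theorem 2 of [1], with explicit ranges for $\epsilon$ and for the numerical error.

**THEOREM 1.** *Under (A1)–(A3), there are constants $\hat r,\Delta t>0$ with the following property. Let $0<\epsilon\le\hat r/4$, let $M>\log_2(\hat r/\epsilon)$ be an integer, and let $0=t_1\le\dots\le t_T=1$ satisfy $t_{i+1}-t_i\le\Delta t$. Set $w_0=w^*(0)$, and obtain $w_i$ from $w_{i-1}$ by $M$ Wilson steps for $H_{t_i}$, each computed with an error of norm at most $\epsilon/4$. Then every step is well defined, and*

$$
\|w_i-w^*(t_i)\|<\epsilon,\qquad i=1,\dots,T.
$$

*In particular, $O(\log(1/\epsilon))$ Wilson steps in total suffice to come within $\epsilon$ of a global minimizer of $H_1$ and its multipliers.*

The logarithm has base 2, as in the proof in [1]. That proof allows one error much smaller than $\epsilon$ after each block of $M$ steps, which is a special case of the errors allowed here. As in [1], the constants depend on the family $H_t$.

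### 5.1. Contraction Along the Path

The theorem follows from two lemmas. The first is linear algebra.

**LEMMA 1.** *Under (A1)–(A3), the multipliers at $x^*(t)$ are unique, $w^*$ is continuous, and $K(w^*(t),t)$ is invertible for every $t$.*

**LEMMA 2.** *Under (A1)–(A3), there is $\hat r>0$ such that, for all $t\in[0,1]$ and $w\in\mathcal B(w^*(t),\hat r)$, the step $\hat w(w,t)$ is well defined and satisfies*

$$
\hat w(w,t)=w-K(w,t)^{-1}F(w,t),\qquad \|\hat w(w,t)-w^*(t)\|\le\tfrac12\|w-w^*(t)\|. \tag{4}
$$

The second lemma comes from the two inequalities

$$
s_j(w,w,t)\,s_j(w,v,t)>0\quad\text{for all } j, \tag{5a}
$$

$$
\|I-K(w,t)^{-1}K(v,t)\|<\tfrac12. \tag{5b}
$$

Inequality (5a) makes the KKT system of the subproblem linear, and (5b) makes its solution halve the error. At $w=v=w^*(t)$, they say only that a nonzero number has a positive square and that $0<\frac12$.

### 5.2. Exact Tracking and Convex Subproblems

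The two results of this subsection are not needed for Theorem 1. They recover statements that accompany it in [1].

Theorem 1 of [1] concerns an unspecified local search that returns a stationary point $\bar x(t,z)$ of $H_t$ when started at $z$. The word "local" must be given a meaning, since a solver that may return any stationary point cannot track a path. We call the search *stable* if, for every $\tau\in[0,1]$, the point $\bar x(t,z)$ is defined for $(t,z)$ near $(\tau,x^*(\tau))$ and tends to $x^*(\tau)$ as $(t,z)\to(\tau,x^*(\tau))$.

**COROLLARY 1.** *Assume (A1)–(A3). Starting from the known solution of $H_0$, solve each $H_{t_i}$ from the preceding solution, either by a stable local search or by exact primal-dual Wilson steps run to convergence. On every sufficiently fine grid, the point obtained at $t_i$ is the global minimizer $x^*(t_i)$.*

The complexity bound is described in [1] as a count of convex quadratic programs. Problem (2) need not be convex, but the description is valid in the following sense.

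**COROLLARY 2.** *In the setting of Lemma 2, impose the inequalities of (2) with $g_j(x,t)+\zeta_j>0$ as equalities and delete the others. The objective is strictly convex on the resulting affine feasible set. The primal-dual solution of this problem, with zero multipliers for the deleted constraints, is $\hat w(w,t)$. Its primal part is also a strict local minimizer of (2).*

### 5.3. The Two Conventions: One-dimensional Examples

The first example explains the nearest-point rule. For every $t$, let $H_t$ be the minimization of $\ln x$ over $1\le x\le4$. Assumptions (A1)–(A3) hold with $x^*(t)=1$. At $x=1$, the subproblem minimizes $d-d^2/2$ over $[0,3]$. It is nonconvex, and its global minimizer is $d=3$. At $x=4$, the subproblem minimizes $d/4-d^2/32$ over $[-3,0]$, which gives $d=-3$. Solving the subproblems globally thus produces the cycle $1,4,1,4,\dots$, even from the exact solution.

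**REMARK 1.** *When (2) is convex, as [1] takes it to be, the rule changes nothing in the setting of Lemma 2. The KKT points of a convex quadratic program form a convex set, and Section 7.3 shows that $\hat w(w,t)$ is isolated in that set. It is therefore the only primal-dual solution.*

The second example shows that smoothness for each fixed $t$ cannot replace (A2). Take no constraints, $f(x,0)=x^2$, and $f(x,t)=\sqrt{t^4+(x-t)^2}$ for $t>0$. Then (A1) and (A3) hold with $x^*(t)=t$. In the variable $u=(x-t)/t^2$, the Wilson step is $u\mapsto-u^3$. The iteration started at $x^*(0)=0$ therefore diverges for every $0<t<1$.

## 6. Conclusions

This paper gives an elementary proof that, under (A1)–(A3), Wilson's method with the nearest-point rule follows a path of global minimizers to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ steps. The uniform radius of convergence comes from two open conditions on one compact curve. The argument uses the strict complementarity assumed in [1]. Paths on which this fails call for other tools, such as those of [9, 10].

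## References

[1] S. Park, E. Glista, J. Lavaei, and S. Sojoudi, "An efficient homotopy method for solving the post-contingency optimal power flow to global optimality," *IEEE Access*, 2022, doi:10.1109/ACCESS.2022.3224162. Theorem numbers refer to the preprint, https://lavaei.ieor.berkeley.edu/SCOPF_hom_2020_1.pdf.

[2] R. B. Wilson, *A simplicial algorithm for concave programming*. Doctoral thesis, Harvard University, 1963.

[3] J. Guddat, F. Guerra Vasquez, and H. Th. Jongen, *Parametric optimization: Singularities, pathfollowing and jumps*. Springer, 1990.

[4] A. V. Fiacco, "Sensitivity analysis for nonlinear programming using penalty methods," *Mathematical Programming*, vol. 10, pp. 287–311, 1976.

[5] J. M. Ortega and W. C. Rheinboldt, *Iterative solution of nonlinear equations in several variables*. Academic Press, 1970.

[6] S. M. Robinson, "Perturbed Kuhn–Tucker points and rates of convergence for a class of nonlinear-programming algorithms," *Mathematical Programming*, vol. 7, pp. 1–16, 1974.

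[7] J. F. Bonnans, "Local analysis of Newton-type methods for variational inequalities and nonlinear programming," *Applied Mathematics and Optimization*, vol. 29, pp. 161–186, 1994.

[8] A. Nurkanović, "Local convergence results for sequential quadratic programming with complementarity constraints," arXiv:2604.18192, 2026.

[9] Q. Tran Dinh, C. Savorgnan, and M. Diehl, "Adjoint-based predictor-corrector sequential convex programming for parametric nonlinear optimization," arXiv:1109.2800, 2011.

[10] A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, and V. M. Veliov, "An Euler–Newton continuation method for tracking solution trajectories of parametric variational inequalities," *SIAM Journal on Control and Optimization*, vol. 51, pp. 1823–1840, 2013.

[11] S. M. Robinson, "Strongly regular generalized equations," *Mathematics of Operations Research*, vol. 5, pp. 43–62, 1980.

[12] T. Roubal and J. Valdman, "On semismooth\* path-following method and uniformity of strong metric subregularity at/around the reference point," arXiv:2410.23871, 2024.

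[13] C. Geiger and C. Kanzow, *Theorie und Numerik restringierter Optimierungsaufgaben*. Springer, 2002.

[14] T. Glad and E. Polak, "A multiplier method with automatic limitation of penalty growth," *Mathematical Programming*, vol. 17, pp. 140–155, 1979.

[15] D. P. Bertsekas, *Nonlinear programming*. Athena Scientific, 2016.

## 7. Appendix

### 7.1. Proof of Theorem 1

Take $\hat r$ from Lemma 2. By Lemma 1, $w^*$ is uniformly continuous, so there is $\Delta t>0$ such that

$$
\|w^*(t)-w^*(t')\|\le\hat r/4\quad\text{whenever } |t-t'|\le\Delta t. \tag{6}
$$

Put $t_0=0$ and suppose that $\|w_{i-1}-w^*(t_{i-1})\|<\epsilon$, which holds for $i=1$. Let $e_k$ be the distance to $w^*(t_i)$ after $k$ steps for $H_{t_i}$. Then $e_0\le\epsilon+\hat r/4\le\hat r/2$. Whenever $e_k\le\hat r$, Lemma 2 shows that the next step is defined and that $e_{k+1}\le e_k/2+\epsilon/4$. By induction on $k$,

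$$
e_k\le\tfrac12\big(2^{-k}\hat r+\epsilon\big)\le\hat r,\qquad k=0,\dots,M.
$$

Since $2^{-M}\hat r<\epsilon$, we get $e_M<\epsilon$, which completes the induction on $i$. A uniform grid with $T=\lceil1/\Delta t\rceil+1$ and the smallest admissible $M$ uses $TM=O(\log(1/\epsilon))$ steps. ∎

### 7.2. Proof of Lemma 1

At any KKT point of $H_t$, the multipliers $y=(\mu,\zeta)$ satisfy $By=b$, where

$$
B(x,t)=\begin{bmatrix}\nabla_xh^T&\nabla_xg^T\\0&\operatorname{diag}(g)\end{bmatrix},\qquad b(x,t)=\begin{bmatrix}-\nabla_xf\\0\end{bmatrix}.
$$

The matrix $B$ is injective at $(x^*(t),t)$. Indeed, the lower block forces the entries of a null vector at inactive constraints to vanish, and item 1 of (A3) forces the rest to vanish. Wherever $B$ is injective,

$$
y=(B^TB)^{-1}B^Tb. \tag{7}
$$

Hence the multipliers at $x^*(t)$ are unique and continuous in $t$.

Next, suppose that $K(w^*(t),t)$ annihilates $(d,\alpha,\beta)$. This means that

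$$
\nabla_x^2L\,d+\nabla_xh^T\alpha+\nabla_xg^T\beta=0,\qquad \nabla_xh\,d=0,
$$

with $\nabla_xg_j^Td=0$ for active $j$ and $\beta_j=0$ for inactive $j$. Multiplying the first equation by $d^T$ gives $d^T\nabla_x^2L\,d=0$, so $d=0$ by item 3 of (A3). Then $(\alpha,\beta)$ is a null vector of $B$, so it is zero. ∎

### 7.3. Proof of Lemma 2

Consider the triples $(w,v,t)$ such that $(w,t),(v,t)\in\Omega$, the matrix $K(w,t)$ is invertible, and (5a) and (5b) hold. By continuity, they form an open set, relative to $t\in[0,1]$. By Lemma 1, this set contains the curve $\{(w^*(t),w^*(t),t):t\in[0,1]\}$, and the curve is compact. Hence there is $\hat r>0$ such that the set contains every triple with $w,v\in\mathcal B(w^*(t),3\hat r)$.

Fix $t$ and omit it from the notation. Let $w\in\mathcal B(w^*,\hat r)$ and $w^+=w-K(w)^{-1}F(w)$. Since $F(w^*)=0$,

$$
w^+-w^*=\int_0^1\Big[I-K(w)^{-1}K\big(w^*+\theta(w-w^*)\big)\Big](w-w^*)\,d\theta .
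$$

Thus (5b) gives $\|w^+-w^*\|\le\frac12\|w-w^*\|$.

For $v\in\mathcal B(w^*,3\hat r)$, inequality (5a) says that each maximum in $R(w,v)$ selects the same argument as the corresponding maximum in $F(w)$. Therefore, by (3),

$$
R(w,v)=F(w)+K(w)(v-w).
$$

It follows that $w^+$ is a KKT point of $W(w,t)$, and the only one in $\mathcal B(w^*,3\hat r)$. Its distance from $w$ is at most $3\hat r/2$, while every point outside that ball is farther than $2\hat r$ from $w$. Hence $\hat w(w,t)=w^+$. ∎

### 7.4. Proof of Corollary 1

For Wilson's method, (6) and (4) show that the iterates started at $w^*(t_{i-1})$ converge to $w^*(t_i)$.

For a stable search, it suffices to show that $\bar x(t,x^*(t'))=x^*(t)$ whenever $|t-t'|$ is small enough. Otherwise, this fails along sequences $\tau_k,\tau_k'$ with a common limit $\tau$. By stability, the stationary points $x^k=\bar x(\tau_k,x^*(\tau_k'))$ are defined for large $k$ and tend to $x^*(\tau)$. The matrix $B(x^k,\tau_k)$ is then eventually injective, so by (7) the associated KKT points $w^k$ tend to $w^*(\tau)$. Thus $w^k\in\mathcal B(w^*(\tau_k),\hat r)$ for large $k$. Since $F(w^k,\tau_k)=0$, the equality in (4) gives $\hat w(w^k,\tau_k)=w^k$. The inequality in (4) then forces $w^k=w^*(\tau_k)$, a contradiction. ∎

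### 7.5. Proof of Corollary 2

Fix $t$. The ball $\mathcal B(w^*(t),\hat r)$ is connected and no $g_j+\zeta_j$ vanishes on it. Hence the retained inequalities are always those active at $x^*(t)$. The linear system $F(w,t)+K(w,t)(v-w)=0$ consists of the KKT conditions of the reduced problem and the equations $\zeta_j'=0$ for the deleted constraints. Its unique solution is $\hat w(w,t)$.

Let $J$ be the Jacobian of $h$ and the retained $g_j$. It has full row rank on the ball, since a dependence among its rows would give a null vector of $K$. Thus the orthogonal projector $P=I-J^T(JJ^T)^{-1}J$ onto $\ker J$ and the symmetric matrix

$$
S=P\,\nabla_x^2L\,P+I-P
$$

are continuous on the ball. If $Sd=0$, then $Jd=0$ and $\nabla_x^2L\,d$ lies in the range of $J^T$. So $d$ extends to a null vector of $K$, and $d=0$. Therefore $S$ is nonsingular throughout the ball. It is positive definite at the center by (A3), and hence on the whole ball. This proves strict convexity on the affine feasible set.

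Finally, (5a) at $v=\hat w(w,t)$ shows that the retained inequalities have positive multipliers and the deleted ones are inactive. A strictly complementary KKT point at which the Hessian of the Lagrangian is positive definite on the null space of the active gradients is a strict local minimizer [15]. Applying this to (2) proves the last claim. ∎
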